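# On Second Order Approximation by Neural Network Operators with Fixed Weights: Domains, Nodes and Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Li showed that exactly one of Li's fixed-weight neural network operators on an interval admits an error bound by the second order modulus of smoothness. They asked about other nodes and about several variables. We determine all normalized fixed-weight operators with such a bound, once the weight is large. The domain is any convex body in $\mathbb R^d$, the nodes are arbitrary, and the activation function is any even, continuous, nonnegative function with a convex positivity set. We prove that the nodes must form a lattice, and that the possible domains are exactly the affine images of the polytopes $\{x:Ax\ge b\}$ with $A$ totally unimodular and $b$ integral. On each such domain we construct a piecewise linear activation function for which the bound holds.

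**Key Words:** Neural network operators, modulus of smoothness, linear precision, scattered nodes, totally unimodular matrices.

**AMS Subject Classifications:** 41A25, 41A36, 41A63, 52B20

## 1 Introduction

Neural network operators are feed-forward networks whose hidden layer is prescribed and whose coefficients are samples of the target function. They need no training, so their accuracy depends only on the choice of the activation function and the nodes.

Let $\Omega\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. By an *activation function* we mean an even continuous function $\varphi:\mathbb R^d\to[0,\infty)$ whose *positivity set*
$$U=\{x:\varphi(x)>0\}$$
is nonempty and convex. This covers the usual bell-shaped functions generated by ramp, spline or logistic sigmoids, and their tensor product and radial versions. For a finite set of nodes $X\subset\Omega$, masses $w_\xi>0$ and a fixed weight $1/h$, define
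$$N_h(f,x):=\frac{\sum_{\xi\in X}w_\xi f(\xi)\,\varphi\big(\frac1h(x-\xi)\big)}{\sum_{\xi\in X}w_\xi\,\varphi\big(\frac1h(x-\xi)\big)},\qquad x\in\Omega. \tag{1.1}$$
We say that $N_h$ is *of second order* if its denominator is positive on $\Omega$ and, for some finite $C$,
$$\|N_h(f)-f\|_\infty\le C\,\omega_2(f,h)\qquad\text{for all } f\in C(\Omega). \tag{1.2}$$
Here $\omega_2(f,h)=\sup\{|f(x+y)-2f(x)+f(x-y)|: x\pm y\in\Omega,\ |y|\le h\}$.

For uniform grids on intervals and boxes, first order estimates for such operators are well known [3–5, 10]. Higher orders have been obtained by changing the form of the coefficients [10, 14]. Li [9] claimed (1.2) on an interval, with nodes of spacing $h$, for the triangle and trapezoidal functions
$$\varphi_1(t)=\Big(1-\frac{|t|}{2\mu_0}\Big)_+,\qquad \varphi_2(t)=\min\Big\{1,\Big(\frac32-\frac{|t|}{2\mu_0}\Big)_+\Big\},\qquad 0<\mu_0\le\frac12 .$$
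Yu, Qian and Li [15] proved that the claim is true only for $\varphi_1$ with $\mu_0=\frac12$, and proposed the study of other nodes and of the multivariate case. Away from the boundary, second order accuracy on a grid follows from conditions of Strang–Fix type [13]; see [1] for a recent instance among neural network operators. As far as we know, no necessary and sufficient condition for (1.2) was available for arbitrary nodes.

The purpose of this paper is to decide when (1.2) holds. We establish the following facts.

(1) If $h$ is small and $N_h$ is of second order, then $\Omega$ is a polytope, the nodes are all the points of a translated lattice in $\Omega$, and the masses are equal. With explicit conditions on $\varphi$ and the lattice, this becomes necessary and sufficient (see Theorem 4.1).

(2) A convex body carries second order operators, for some activation function and arbitrarily small $h$, if and only if it is an affine image of $\{x:Ax\ge b\}$, where $b$ is an integer vector and $A$ is *totally unimodular*, that is, all its minors are $0$ or $\pm1$ (see Theorem 4.2). Boxes, simplices, the regular hexagon and the regular octahedron qualify. The disc, the regular pentagon and the icosahedron do not.

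(3) With equal masses and bounded $U$, even the rate $o(h)$ for linear functions forces $\Omega$ to be a polytope if the nodes are separated. It forces unimodular facet normals if the nodes form a grid (see Theorem 4.3).

The main difficulty is to show that the nodes form a lattice. This is false on a quadrant, where two different lattices can be joined along a line (Proposition 2.2). In Section 3 we describe all such junctions and then exclude them by a global argument.

Three classical ideas are used, and are reproved in the form we need: the face property of positive schemes with linear precision (see Arroyo and Ortiz [2]), the connection between lattice dicings and unimodular systems (see Erdahl and Ryshkov [7]), and the sign-preserving decomposition into elementary vectors (see Rockafellar [11]).

## 2 Some obstructions and a counterexample

Since $\omega_2$ vanishes on affine functions, a second order operator reproduces them. In Sections 2 and 3 we rescale to $h=1$ and study this property. Put $\psi(x)=x\varphi(x)$.

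A finite sum $\mu=\sum w_\xi\delta_\xi$, with positive masses and nodes in a compact convex set $P$, is *balanced on $P$* if
$$\varphi*\mu>0\quad\text{and}\quad\psi*\mu=0\qquad\text{on }P.$$
We say that $\xi$ *sees* $x$ if $x-\xi\in U$. For a balanced measure, each $x\in P$ is a mean, with positive coefficients, of the nodes that see it. Hence:

$(*)$ *If an affine function $\ell$ satisfies $\ell(\xi)\ge\ell(x)$ for all nodes $\xi$ that see $x$, then equality holds for all of them.*

We write $V_E$ for the linear space parallel to a face $E$.

**Lemma 2.1.** *Let $\mu$ be balanced on $P$.*

(i) *$P$ is a polytope. The points of a face $E$ are seen only by nodes in $E$. Thus $\mu|_E$ is balanced on $E$, and all vertices are nodes.*

(ii) *The nodes on an edge have equal masses. Consecutive ones differ by a vector $a$, the* step *of the edge, such that $U\cap\mathbb Ra=(-a,a)$.*

(iii) *If $U$ is bounded, every measure balanced on $P$ is a multiple of $\mu$.*

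*Proof.* The set $P$ is the convex hull of the nodes. The rest of (i) follows from $(*)$.

For (ii), let $t_0<\dots<t_n$ be the nodes on the edge, and let $(-r,r)$ be the corresponding section of $U$. Since $t_1$ does not see $t_0$, we have $t_1-t_0\ge r$. Every point of $(t_0,t_1)$ is seen by a node to its right, so $t_1-t_0\le r$. It follows that $t_0$ sees no point of $[t_1,t_n]$, and the argument can be repeated on that interval. The midpoint of two consecutive nodes is seen by those two only. Since $\varphi$ is even, their masses agree.

For (iii), let $\mu'$ be balanced. By (ii), we may scale it to agree with $\mu$ at all vertices. Suppose that the two measures agree on the relative boundary of a face $E$ of positive dimension, and put $\nu=(\mu-\mu')|_E$. A node in the relative interior of $E$ sees no point of the relative boundary. By convexity of $U$, it sees no point of $\operatorname{aff}E\setminus E$. So $\psi*\nu=0$ on all of $\operatorname{aff}E$. The Fourier transforms of $\psi|_{V_E}\not\equiv0$ and of $\nu$ are entire, which gives $\nu=0$. Induction on $\dim E$ completes the proof. □

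**Proposition 2.1.** *If $U$ is unbounded, no operator (1.1) is of second order for $h<h_0(\Omega,U)$.*

*Proof.* Suppose that $\Omega/h$ carries a balanced measure. Take a face $E$ of least dimension for which $U\cap V_E$ is unbounded. This open symmetric convex set contains a line $\mathbb Ry$. Choose a facet $E'$ of $E$ that is not parallel to $y$.

The centroid of $E'$ is seen by a node $\xi\in E'$. As $U\cap V_{E'}$ is bounded, $\xi$ lies in the relative interior of $E'$ when $h$ is small. The line $\xi+\mathbb Ry$ then meets a facet of $E$ not containing $\xi$, and $\xi$ sees the intersection point. This contradicts Lemma 2.1(i). □

Now let $U$ be bounded and let $P$ be a $d$-dimensional polytope. For each facet $F$, let $u_F$ be its inner normal, regarded as a linear functional and normalized by
$$\sup_U u_F=1 .$$
Then $u_F(U)=(-1,1)$. Let $\ell_F$ be the affine function with linear part $u_F$ that vanishes on $F$, and put
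$$P_j=\{x:\ell_F(x)\ge j\text{ for all facets }F\}.$$

**Lemma 2.2.** *If $\mu$ is balanced on $P$, then every node lies in $\partial P\cup P_1$. If $P_1\neq\emptyset$, then $\mu|_{P_1}$ is balanced on $P_1$.*

*Proof.* An interior node $\xi$ sees no boundary point, so $\xi+U\subset P$ and $\xi\in P_1$. A node on a facet $F$ sees only points with $\ell_F<1$. □

The next example shows that no argument confined to the neighbourhood of a vertex can force the nodes to form a lattice.

**Proposition 2.2.** *There are an activation function on $\mathbb R^2$ and a discrete set $X\subset[0,\infty)^2$, not of the form $[0,\infty)^2\cap(v+L)$ for any lattice $L$, such that (1.1) with $h=1$ and unit masses reproduces affine functions on $[0,\infty)^2$.*

*Proof.* Let $B(x,y)=(1-\max\{|x|,|y|,|x-y|\})_+$ and $e=(1,1)$. Put
$$\varphi=B(\cdot+e)+2B+B(\cdot-e),\qquad X=\{(i,j)\in\mathbb Z_{\ge0}^2:\ \min(i,j)\text{ is even}\}.$$
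Then $U=\{|x|<2,\ |y|<2,\ |x-y|<1\}$ is convex. An integer point $z$ of the quadrant is seen either by the node $z$ alone or by the two nodes $z\pm e$. In both cases
$$\sum_{\xi\in X}\varphi(z-\xi)=2,\qquad\sum_{\xi\in X}\xi\,\varphi(z-\xi)=2z.$$
Both sums are affine on each triangle of the mesh of $B$, so these identities hold on the whole quadrant. Finally, $X$ contains $(0,0)$, $(1,0)$ and $(0,1)$, but not $(1,1)$. □

## 3 Structure of the nodes

In this section $U$ is bounded, $K=\overline U$ and $\rho=\max_{x\in K}|x|$. A lattice $L$ of full rank is *balanced* if
$$D_L(x):=\sum_{\lambda\in L}\varphi(x-\lambda)>0,\qquad\sum_{\lambda\in L}\psi(x-\lambda)=0\qquad(x\in\mathbb R^d). \tag{3.1}$$
Let $\mathcal B(L)$ be the set of nonzero linear functionals $u$ that are integer-valued on $L$ and satisfy $|u|<1$ on $U$. This set is finite and symmetric. Clearly,
$$u\in\mathcal B(L),\quad u(x)\in\mathbb Z,\quad\lambda\in L\text{ sees }x\quad\Longrightarrow\quad u(\lambda)=u(x). \tag{3.2}$$
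A vector is *elementary* for $L$ if it belongs to the basis dual to some $d$ linearly independent members of $\mathcal B(L)$.

**Lemma 3.1.** *Let $L$ be balanced.*

(i) *If $u\in\mathcal B(L)$, the translates of $K\cap\{u=1\}$ by $L\cap\ker u$ cover the hyperplane $\{u=1\}$.*

*Assume in addition that $\mathcal B(L)$ spans the dual space.*

(ii) *Any $d$ independent members of $\mathcal B(L)$ form a basis of the dual lattice $L^*$. Every elementary vector $a$ lies in $L$ and satisfies*
$$\varphi(ta)=(1-t)D_L(ta),\qquad0\le t\le1. \tag{3.3}$$
*In particular, $a\in\partial U$, and $u(a)\in\{0,\pm1\}$ for all $u\in\mathcal B(L)$.*

(iii) *Every $z$ is a sum $\sum t_ia_i$, with $t_i>0$ and $a_i$ elementary, such that $u(z)\ge0$ implies $u(a_i)\ge0$ for all $u\in\mathcal B(L)$ and all $i$. Thus the value of $u$ on any subsum lies between $0$ and $u(z)$. If $z\in L$, one can take all $t_i=1$.*

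(iv) *Let $Q$ be a $d$-dimensional polytope whose normals $u_F$ belong to $\mathcal B(L)$, and let $\mu$ be balanced on $Q$. Then the steps of its edges are elementary, its vertices lie in one coset $v+L$, and $\mu$ is a multiple of the counting measure on $Q\cap(v+L)$.*

*Proof.* (i) Let $u(x)=1$ and $0<t<1$. The lattice points that see $tx$ have $u\in\{0,1\}$, and by $(*)$ one of them has $u=0$. Let $t\to1$.

(ii) Use independent $u_1,\dots,u_d\in\mathcal B(L)$ as coordinates. A point with integer coordinates is seen by some $\lambda\in L$, and equals $\lambda$ by (3.2). So $L$ is exactly the set of points with integer coordinates. If $a$ is a coordinate vector, only $0$ and $a$ can see $ta$. Then (3.1) gives (3.3).

(iii) Consider the cone
$$C_z=\{y:\ u(y)\ge0\text{ for all }u\in\mathcal B(L)\text{ with }u(z)\ge0\}.$$
It is pointed and contains $z$. Each extreme ray lies in the kernels of $d-1$ independent members of $\mathcal B(L)$, so it is spanned by an elementary vector. This gives the decomposition.

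Let $z\in L\setminus\{0\}$ and let $a\in C_z$ be elementary. If $u(a)=1$, then $u(z)>0$, so $u(z)\ge1$. Hence $z-a\in C_z$ and $C_{z-a}\subset C_z$. Induction on $\sum_u|u(z)|$ gives the last assertion.

(iv) Every edge is parallel to an elementary vector, which is its step by (ii) and Lemma 2.1(ii). So the vertices lie in one coset $v+L$. A point of $v+L$ outside $Q$ has $\ell_F\le-1$ for some $F$, and sees no point of $Q$. Hence the counting measure on $Q\cap(v+L)$ is balanced, and Lemma 2.1(iii) applies. □

Let $m(P)$ be the least distance from a vertex of $P$ to the hyperplane of a facet not containing it.

**Theorem 3.1.** *Let $\Sigma$ be the normal fan of a $d$-dimensional polytope. There is $M=M(U,\Sigma)$ with the following property. If $P$ has normal fan $\Sigma$, $m(P)\ge M$, and $P$ carries a balanced measure, then there is a balanced lattice $L$ such that $u_F\in\mathcal B(L)$ for every facet $F$ of $P$.*

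We use induction on $d$. For $d=1$, Lemma 2.1(ii) shows that $L=\mathbb Za$ works. In the rest of this section, $d\ge2$ and the theorem is assumed in dimension $d-1$.

The word "bounded" will refer to bounds depending only on $U$ and $\Sigma$. By the *centre* of a face we mean the mean of its vertices. Its distance from the hyperplane of any facet not containing that face is at least a fixed multiple of $m(P)$. Also, $m(F)\ge m(P)$ for each facet $F$.

We first reduce to the case in which, for every vertex $v$, there is a vector $b_v$ with
$$u_F(b_v)=1\qquad\text{for all facets }F\ni v. \tag{3.4}$$
Let $B_v=\{y:u_F(y)\ge1\text{ for all }F\ni v\}$. There is $\varepsilon=\varepsilon(U,\Sigma)>0$ such that, for $1\le j\le\varepsilon m(P)$ and each vertex $b$ of $B_v$, the point $v+jb$ is a vertex of $P_j$ with the same tight inequalities as $b$. The normal cones of these points subdivide those of $P$ and cover the dual space. So $P_j$ has no other vertices.

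Thus the fan of $P_j$ depends only on $U$ and $\Sigma$, has the same rays as $\Sigma$, and satisfies (3.4). If $\varepsilon$ is small and $j=\lfloor\varepsilon m(P)\rfloor$, then $m(P_j)$ is at least a fixed multiple of $m(P)$. By repeated use of Lemma 2.2, we may replace $P$ by $P_j$.

Assume (3.4) from now on. Then $P_1$ has the same fan as $P$, and its vertices are the points $v+b_v$. Write $F_0=F$, and let $F_1$ be the corresponding facet of $P_1$. By Lemma 2.2, every node lies in $\partial P\cup\partial P_1\cup P_2$. We need six further lemmas.

**Lemma 3.2.** *All nodes on $\partial P\cup\partial P_1$ have the same mass. For each facet $F$ there is a lattice $\Lambda_F\subset V_F$ such that, for any vertex $v\in F$, the set of nodes on $F_j$ is*
$$F_j\cap(v+jb_v+\Lambda_F),\qquad j=0,1. \tag{3.5}$$
*The lattice $L_F=\Lambda_F\oplus\mathbb Zb_v$ is balanced and does not depend on $v$.*

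*Proof.* The induction hypothesis for $F$ and $\varphi|_{V_F}$ provides a lattice $\Lambda_F$ that is balanced in $V_F$. Lemma 3.1(iv), applied to $F_0$ and $F_1$, gives (3.5). It also gives $b_v-b_{v'}\in\Lambda_F$ for vertices $v,v'$ of $F$. Since adjacent facets share a vertex, the nodes on $\partial P_j$ have a common mass $w_j$.

Let $0\le u_F(x)\le1$. As $\Lambda_F+U\supset V_F$, some point $x^*\in v+x+\Lambda_F$ lies within bounded distance of the centre of $F$. For large $M$ we have $\ell_G(x^*)\ge3$ for all $G\ne F$. A node, or a point of $v+L_F$, that sees $x^*$ must then lie on $F_0\cup F_1$. By (3.5), the nodes that see $x^*$ are exactly the points of $v+L_F$ that see it. Hence $D_{L_F}(x)>0$ and
$$w_0\sum_{\lambda\in\Lambda_F}\psi(x-\lambda)+w_1\sum_{\lambda\in\Lambda_F}\psi(x-b_v-\lambda)=0 .$$
Apply $u_F$ and integrate over the slab $0\le u_F\le1$ modulo $\Lambda_F$. This gives
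$$w_0\int_{u_F>0}u_F\,\varphi+w_1\int_{u_F<0}u_F\,\varphi=0 .$$
Since $\varphi$ is even, $w_0=w_1$. So (3.1) holds on the slab, and by periodicity everywhere. □

Put $\mathcal B_F=\mathcal B(L_F)$, so that $u_F\in\mathcal B_F$. Two facets are *adjacent* if their intersection has dimension $d-2$.

**Lemma 3.3.** *Let $F$ and $G$ be adjacent. Then $D_{L_F}=D_{L_G}$, and one of the following holds:*

(a) *$u_G\in\mathcal B_F$ and $u_F\in\mathcal B_G$;*

(b) *$(u_F-u_G)/\alpha\in\mathcal B_F\cap\mathcal B_G$ for some $0<\alpha<1$.*

*Proof.* Let $R=F\cap G$. By Lemma 3.1(iii), $\Lambda_F\cap V_R$ is generated by vectors in $K$. Since $R$ has a node within bounded distance of its centre, this group is generated by the differences of the nodes on $R$. The same holds for $G$, so
$$\Lambda_R:=\Lambda_F\cap V_R=\Lambda_G\cap V_R .$$
By (3.2), applied in $V_F$, we have $\Lambda_R+U\supset V_R$.

Fix a vertex $v$ of $R$. Let $p$ and $q$ be the steps of edges of $F$ and $G$, respectively, that start at $v$ and leave $R$. The normal of $R$ in $F$ belongs to $\mathcal B(\Lambda_F)$ and takes the value $1$ on the elementary vector $p$. Therefore $\Lambda_F=\Lambda_R\oplus\mathbb Zp$, and similarly for $G$. With $\Gamma=\Lambda_R\oplus\mathbb Zb_v$, we obtain
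$$L_F=\Gamma\oplus\mathbb Zp,\qquad L_G=\Gamma\oplus\mathbb Zq .$$
The numbers $\alpha=u_G(p)$ and $\beta=u_F(q)$ lie in $(0,1]$, because $p,q\in K$. The functional $s=u_F-u_G$ vanishes on $\Gamma$, and $s(p)=-\alpha$, $s(q)=\beta$.

Let $Y=(L_F\cap\{s\le0\})\cup(L_G\cap\{s\ge0\})$. We claim that
$$\sum_{y\in Y}\psi(x-y)=0\qquad(x\in\mathbb R^d). \tag{3.6}$$
For $|s(x)|\ge2$ this follows from Lemma 3.2, since $|s|<2$ on $U$. Otherwise, translate $x$ by an element of $\Gamma$ so that $0\le\min\{u_F(x),u_G(x)\}\le1$ and $v+x$ is within bounded distance of the centre of $R$. Then $\ell_E(v+x)\ge3$ for all facets $E\ne F,G$. A node, or a point of $v+Y$, that sees $v+x$ lies on $F_0\cup F_1\cup G_0\cup G_1$. By (3.5), the nodes on this set are exactly the points of $v+Y$ on it. This proves (3.6).

Put $\Phi(x)=\sum_{\gamma\in\Gamma}\varphi(x-\gamma)$ and $\Psi(x)=\sum_{\gamma\in\Gamma}\psi(x-\gamma)$. Both vanish for $|s(x)|\ge2$. Subtracting the identity (3.1) for $L_F$ from (3.6), we get
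$$S(x):=\sum_{k\ge1}\Psi(x-kq)=\sum_{k\ge1}\Psi(x+kp).$$
Compute $S(x)-S(x-q)-S(x+p)+S(x+p-q)$ from each of the two expressions. The results are $\Psi(x-q)-\Psi(x+p-q)$ and $\Psi(x+p)-\Psi(x+p-q)$. Hence $\Psi$ has period $p+q$.

Now $s(\Psi(x))=s(x)\Phi(x)$, so $\Psi\not\equiv0$. Since $\Psi$ is supported in a slab, its period must satisfy $s(p+q)=0$. That is, $\alpha=\beta$. The same identity and continuity show that $\Phi$ has period $p+q$. Therefore
$$D_{L_F}(x)=\sum_{k\in\mathbb Z}\Phi(x+kp)=\sum_{k\in\mathbb Z}\Phi(x-kq)=D_{L_G}(x).$$

If $\alpha=1$, then (a) holds. Let $\alpha<1$, and let $\pi=(u_F,u_G):\mathbb R^d\to\mathbb R^2$. Choose a node $\xi\in v+q+\Lambda_R$ within bounded distance of the centre of $R$. If $z\in U$ and $\pi(z)=(\alpha,-y)$ with $y\ge0$, then $\xi\notin F$ would see the point $\xi-z\in F$. So the ray $\{(\alpha,-y):y\ge0\}$ misses $\pi(U)$. By separation, there is $\theta\ge0$ such that
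$$u_F-\theta u_G\le\alpha\qquad\text{on }K. \tag{3.7}$$

Since $u_G(\Lambda_F)=\alpha\mathbb Z$, Lemma 3.1(i) shows that the interval $u_G(K\cap\{u_F=1\})$ has length at least $\alpha$. So $\pi(K)$ contains a point $(1,y_1)$ with $y_1\le1-\alpha$. Likewise it contains a point $(x_1,1)$ with $x_1\le1-\alpha$, and hence also $(-x_1,-1)$. Inserting $(1,y_1)$ and $(-x_1,-1)$ in (3.7) gives
$$1-\alpha\le\theta y_1\le\theta(1-\alpha),\qquad\theta\le\alpha+x_1\le1 .$$
Thus $\theta=1$, and $|s|<\alpha$ on the open symmetric set $U$. As $s/\alpha$ is integer-valued on $L_F$ and $L_G$, (b) follows. □

In case (b) we call $F$ and $G$ *twins*. This is the situation of Proposition 2.2, where $\alpha=\frac12$. Since the adjacency graph of the facets is connected, all the functions $D_{L_F}$ equal one function $D$.

Within its hyperplane, the facet $F$ is defined by the inequalities
$$\ell_G-\ell_F\ge0\ \ (G\text{ a twin of }F),\qquad\ell_G\ge0\ \ (G\text{ any other adjacent facet}). \tag{3.8}$$
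Their linear parts are positive multiples of members of $\mathcal B_F$. As $F$ is bounded, $\mathcal B_F$ spans the dual space, and all of Lemma 3.1 applies to $L_F$.

Let $\mathcal G$ be a class of the equivalence relation generated by being twins, and put
$$g=\min_{F\in\mathcal G}\ell_F .$$
We shall prove that $\mathcal G$ has only one member.

**Lemma 3.4.** *Let $a$ be elementary for $L_E$, where $E$ is any facet. If $u_F(a)=\pm1$ for some $F\in\mathcal G$, then $u_G(a)=u_F(a)$ for all $G\in\mathcal G$.*

*Proof.* We may assume that $u_F(a)=1$ and that $G$ is a twin of $F$. By (3.3), $\varphi(ta)=(1-t)D(ta)$. Hence (3.1) for $L_G$ expresses $a$ as the convex combination
$$a=\sum_{\lambda\in L_G\setminus\{0\}}\frac{\varphi(ta-\lambda)}{t\,D(ta)}\,\lambda,\qquad0<t<1 .$$
For small $t$, every $\lambda$ with a nonzero coefficient lies in $K$. So $u_F(\lambda)\le1$ for these $\lambda$, and $u_F(a)=1$ forces equality. Lemma 3.3(b) gives $1-\alpha\le u_G(\lambda)\le1$. Since $u_G(\lambda)$ is an integer, it equals $1$. Thus $u_G(a)=1$. □

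**Lemma 3.5.** *The function $g$ takes integer values at all nodes of $P$.*

*Proof.* Otherwise, choose a node $\xi$ with the least non-integer value $g(\xi)$. Choose $F\in\mathcal G$ with $\ell_F(\xi)=g(\xi)$, and a point $x\in F$. Decompose $\xi-x=\sum t_ia_i$ by Lemma 3.1(iii) for $L_F$. Each $u_F(a_i)$ is $0$ or $1$. Put
$$x'=x+\sum_{u_F(a_i)=0}t_ia_i .$$
Both $x$ and $\xi$ satisfy (3.8), so $x'$ does too. Since $\ell_F(x')=0$, we have $x'\in F$. Moreover, $\xi=x'+g(\xi)c$, where $c$ is a convex combination of elementary vectors with $u_F=1$. Thus $c\in K$, and Lemma 3.4 gives $u_G(c)=1$ for all $G\in\mathcal G$.

Let $j=\lfloor g(\xi)\rfloor$ and $z=x'+jc\in P$. Then $g(z)=\ell_F(z)=j$, and $\xi$ sees $z$. Every node $\eta$ that sees $z$ has $g(\eta)>j-1$. By the choice of $\xi$, it follows that $\ell_F(\eta)\ge g(\eta)\ge j$. But $\ell_F(\xi)>j$, which contradicts $(*)$. □

**Lemma 3.6.** *For every facet $E$ there is $F\in\mathcal G$ such that $g=\ell_F$ on $E$ and $u_F$ is integer-valued on $\Lambda_E$.*

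*Proof.* The differences $\ell_F-\ell_G$ that are nonconstant on $E$ vanish on a bounded number of hyperplanes of $\operatorname{aff}E$. For large $M$, the facet $E$ contains a closed $(d-1)$-dimensional ball of radius $2\rho$ that misses all of them. On this ball, $g=\ell_F$ for a single $F\in\mathcal G$.

Let $\xi\in E$ be a node that sees the centre of the ball. For each elementary vector $a\in V_E$ of $L_E$, the point $\xi+a$ is a node in the ball. Lemma 3.5 gives $u_F(a)\in\mathbb Z$. These vectors generate $\Lambda_E$. So $u_F$ is integer-valued on $\Lambda_E$, and $\ell_F$ is integer-valued at all nodes of $E$.

By Lemma 3.1(iii) and (3.8), every node of $E$ can be reached from $\xi$ by elementary steps through nodes of $E$. Consider a step from $\eta$ to $\eta+a$ with $g(\eta)=\ell_F(\eta)$. Suppose that $g(\eta+a)=\ell_G(\eta+a)<\ell_F(\eta+a)$ for some $G\in\mathcal G$. Both values are integers and $\ell_G(\eta)\ge\ell_F(\eta)$, so
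$$u_F(a)-u_G(a)\ge1 .$$
Since $u_F(a)\in\{0,\pm1\}$ and $|u_G(a)|\le1$, either $u_F(a)=1$ or $u_G(a)=-1$. In both cases Lemma 3.4 gives $u_F(a)=u_G(a)$, a contradiction.

Hence $g=\ell_F$ at all nodes of $E$, including its vertices. As $g$ is concave and $g\le\ell_F$, equality holds throughout $E$. □

**Lemma 3.7.** *The class $\mathcal G$ consists of a single facet.*

*Proof.* Let $W$ be the subspace on which all the functionals $u_G$, $G\in\mathcal G$, agree. Fix $F\in\mathcal G$ and a point $x$ in its relative interior. Let $y_F$ maximize $\ell_F$ on $P\cap(x+W)$. The differences $\ell_G-\ell_F$ are constant on $x+W$, so
$$g(y_F)=\ell_F(y_F)<\ell_G(y_F)\qquad(G\in\mathcal G,\ G\ne F). \tag{3.9}$$
We claim that $y_F$ maximizes $\ell_F$ on all of $P$.

Let $E$ be any facet containing $y_F$. By (3.9), the member of $\mathcal G$ supplied by Lemma 3.6 for $E$ is $F$. Suppose that $z\in E$ and $\ell_F(z)>\ell_F(y_F)$. Decompose $z-y_F$ by Lemma 3.1(iii) for $L_E$. Some term $ta$ has $u_F(a)>0$. Here $a\in\Lambda_E$, and $y_F+ta\in E$ by (3.8). Integrality gives $u_F(a)=1$, so $a\in W$ by Lemma 3.4. This contradicts the choice of $y_F$. Hence $y_F$ maximizes $\ell_F$ on every facet that contains it.

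Take an elementary vector $c$ of $L_F$ with $u_F(c)=1$. Then $c\in W$, so $y_F+tc\notin P$ for $t>0$. Thus some facet $E\ni y_F$ has $u_E(c)<0$. Every point of $P$ near $y_F$ can therefore be moved in the direction $c$ to a boundary point near $y_F$. This does not decrease $\ell_F$, and the new point lies on a facet containing $y_F$. So $y_F$ is a local, and hence a global, maximum point of $\ell_F$ on $P$.

Since $g\le\ell_F$, the claim and (3.9) give $g(y_F)=\max_Pg$. Suppose that $\mathcal G$ has two different members $F$ and $G$. By (3.9), every $\ell_E$ with $E\in\mathcal G$ exceeds $\max_Pg$ at the point $\frac12(y_F+y_G)\in P$. This is impossible. □

*Proof of Theorem 3.1.* By Lemma 3.7, Lemmas 3.5 and 3.6 apply with $g=\ell_F$ for every facet $F$. Fix a facet $E$ and a vertex $v\in E$. Each $u_F$ is integer-valued on $\Lambda_E$. Since $v$ and $v+b_v$ are nodes, $u_F(b_v)$ is also an integer. Hence $u_F\in\mathcal B(L_E)$ for all $F$, and $L=L_E$ is the required lattice. □

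## 4 Approximation rate of $N_h(f,x)$

A spanning subset of $L^*$ is a *unimodular system* if any $d$ independent members form a basis of $L^*$.

**Theorem 4.1.** *There is $h_0=h_0(\Omega,U)>0$ with the following property. Let $0<h<h_0$, let $\varphi$ be any activation function with positivity set $U$, and let the nodes and masses be arbitrary. Then $N_h$ is of second order if and only if $U$ is bounded, $\Omega$ is a polytope, and there is a lattice $L$ such that:*

(i) *the vertices of $\Omega$ lie in one coset $v+hL$, $X=\Omega\cap(v+hL)$, and all masses are equal;*

(ii) *the facet normals of $\Omega$, normalized by $\sup_Uu_F=1$, form a unimodular system in $L^*$;*

(iii) *$\varphi$ satisfies (3.1).*

*In this case $N_h(f)$ interpolates $f$ at the nodes, and (1.2) holds with a constant depending only on $d$ and $U$.*

*Proof.* Let $N_h$ be of second order. Then $\sum w_\xi\delta_{\xi/h}$ is balanced on $P=\Omega/h$. By Lemma 2.1 and Proposition 2.1, $\Omega$ is a polytope and $U$ is bounded. Since $m(P)=m(\Omega)/h$, Theorem 3.1 applies for small $h$. Together with Lemma 3.1(ii) and (iv), it gives (i)–(iii).

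Conversely, assume these conditions. As in the proof of Lemma 3.1(iv), the denominator is positive and $N_h$ reproduces affine functions. By (ii), $U\cap L=\{0\}$, which gives interpolation.

We use Whitney's inequality in the form proved in [6]. For every convex body $S\subset\mathbb R^d$ and $f\in C(S)$ there is an affine function $\ell$ with
$$\|f-\ell\|_{C(S)}\le C_d\,\omega_2(f|_S,\operatorname{diam}S).$$
Given $x\in\Omega$, take $S=\Omega\cap(x+hK)$. Only nodes in $S$ contribute to $N_h(f,x)$. Therefore
$$|N_h(f,x)-f(x)|\le2\|f-\ell\|_{C(S)}\le2C_d\,\omega_2(f,2\rho h)\le2C_d(1+2\rho)^2\omega_2(f,h). \tag{4.1}$$
□

Since $h_0$ depends on $\varphi$ only through $U$, the theorem also covers activation functions with a common positivity set that are optimized anew for each $h$.

**Theorem 4.2.** *For a convex body $\Omega\subset\mathbb R^d$, the following are equivalent.*

(a) *For some activation function, there are second order operators on $\Omega$ with arbitrarily small $h$.*

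(b) *$\Omega$ is the image of $\{x\in\mathbb R^d:Ax\ge b\}$ under an invertible affine map, with $A$ totally unimodular and $b$ integral.*

(c) *For some piecewise linear activation function, there are second order interpolation operators on $\Omega$ for all $h=1/n$, $n\in\mathbb N$, with a constant in (1.2) independent of $n$.*

*Proof.* Assume (a), and apply Theorem 4.1 for one small $h$. Choose independent normals $u_{F_1},\dots,u_{F_d}$ and use the coordinates $u_{F_i}(x-v)/h$. The matrix $A$ of all the normals contains the identity matrix, and its $d\times d$ minors are $0$ or $\pm1$. Hence it is totally unimodular. The vertices have integer coordinates, so $b$ is integral. This proves (b).

Assume (b). After an affine change of variables, $\Omega=\{x:Ax\ge b\}$. Let $u_1,\dots,u_m$ be the nonzero rows of $A$. The hyperplanes $u_i\in\mathbb Z$ divide $\mathbb R^d$ into a complex of bounded cells, invariant under integer translations and under $x\mapsto-x$. By Cramer's rule, all its vertices are integer points.

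For each closed cell $C$ of any dimension, let $z_C$ be the mean of the points of $C\cap\mathbb Z^d$. It lies in the relative interior of $C$. Form the barycentric subdivision with vertices $z_C$. Let $\varphi$ be affine on each of its simplices, with
$$\varphi(z_C)=\begin{cases}1/\#(C\cap\mathbb Z^d),&0\in C,\\[2pt]0,&0\notin C.\end{cases}$$
This function is even, continuous and nonnegative. It is positive at $x$ exactly when the smallest cell containing $x$ also contains $0$. Thus
$$U=\{x:\ |u_i(x)|<1,\ i=1,\dots,m\},$$
which is bounded and convex. The identities
$$\sum_{\lambda\in\mathbb Z^d}\varphi(x-\lambda)=1,\qquad\sum_{\lambda\in\mathbb Z^d}\lambda\,\varphi(x-\lambda)=x$$
hold at every $z_C$, and therefore everywhere.

An integer point outside $n\Omega$ violates one of its inequalities by at least $1$, so it sees no point of $n\Omega$. Hence the operator with $h=1/n$, nodes $\Omega\cap\frac1n\mathbb Z^d$ and unit masses reproduces affine functions. It interpolates because $U\cap\mathbb Z^d=\{0\}$, and it satisfies (4.1). This proves (c), which clearly implies (a). □

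**Corollary 4.1.** *Suppose that $N_h$ is of second order and $h<h_0(\Omega,U)$.*

(i) *$\Omega$ has at most $d(d+1)$ facets. If $d=2$, its sides have at most three directions.*

(ii) *For every facet of $\Omega$, the body $\overline U$ has a $(d-1)$-dimensional face parallel to it. Thus, for $d\ge2$, the activation function cannot be radial, and it can be a tensor product only if $\Omega$ is a box.*

(iii) *If $d=1$, then $N_h$ is piecewise linear interpolation at equally spaced nodes.*

*Proof.* By Heller's theorem [8], a unimodular system of rank $d$ has at most $d(d+1)$ nonzero members. Applied to $\{\pm u_F\}$, this gives (i). Part (ii) follows from Lemma 3.1(i), and part (iii) from (3.3). □

Finally, we replace (1.2) by a much weaker assumption on the rate.

**Theorem 4.3.** *Fix an activation function with bounded $U$, and $\kappa>0$. Suppose that, along a sequence $h\to0$, the operators $N_h$ have unit masses, positive denominators and nodes at least $\kappa h$ apart, and that*
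$$\|N_h(f)-f\|_\infty=o(h)\qquad\text{for every linear }f.$$
*Then $\Omega$ is a polytope, and the conclusion of Corollary 4.1(ii) holds. If the node sets have the form $\Omega\cap(x_h+hL)$ for a fixed lattice $L$, then conditions (ii) and (iii) of Theorem 4.1 hold as well.*

*Proof.* Let $z\in\partial\Omega$ have a unique supporting hyperplane, with inner normal $u$ normalized by $\sup_Uu=1$. Along a subsequence, the sets $(X-z)/h$ converge locally to a $\kappa$-separated set $Y\subset\{u\ge0\}$. If $u(y)>0$, then $z+hy\in\Omega$ for small $h$. The denominators are positive and uniformly bounded, so in the limit
$$y\in Y+K,\qquad\sum_{\eta\in Y}\psi(y-\eta)=0 .$$
By continuity, the identity also holds for $u(y)=0$. Then $(*)$ shows that $Y$ has no point in the slab $0<u<1$.

A dense subset of this slab lies in $Y+U$. By $(*)$, each point of that subset is seen both by a point of $Y$ with $u=0$ and by one with $u\ge1$. Passing to the limit, we find that $\{u=0\}$ is covered by the sets $\eta+(K\cap\{u=-1\})$ with $\eta\in Y$ and $u(\eta)=1$. Since $Y$ is separated, the face $K\cap\{u=-1\}$ has $(d-1)$-dimensional volume at least $c(\kappa,K)>0$.

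The surface area of $K$ is finite, so only finitely many normals $u$ occur. A convex body is the intersection of its supporting half-spaces at points with a unique supporting hyperplane [12, Theorem 18.8]. Hence $\Omega$ is a polytope, and the first assertion follows.

For grid nodes, $Y$ agrees on $\{u>0\}$ with a coset of $L$ that contains $Y$. The values of $u$ on this coset include $0$ and $1$ and omit $(0,1)$. Thus $u(L)=\mathbb Z$. The same limit at an interior point of $\Omega$ gives the identity in (3.1), and positivity of the denominators gives $D_L>0$. So $L$ is balanced and every $u_F$ belongs to $\mathcal B(L)$. Lemma 3.1(ii) completes the proof. □

**Remark 4.1.** Convexity of $U$ is used in an essential way in Lemmas 3.3 and 3.5. We do not know whether Theorem 4.1 remains true for star-shaped positivity sets. We also do not know whether the rate $o(h)$ forces unimodular normals for separated nodes that do not form a grid. The inverse estimates asked for in [15] are not treated here.

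## References

[1] A.-M. Acu and I. Rasa, Neural network operators, shape properties, iteration and associated Markov chains, arXiv:2611.36527, 2026.

[2] M. Arroyo and M. Ortiz, Local maximum-entropy approximation schemes: a seamless bridge between finite elements and meshfree methods, Internat. J. Numer. Methods Engrg., 65 (2006), 2167–2202.

[3] Z. X. Chen and F. L. Cao, The approximation operators with sigmoidal functions, Comput. Math. Appl., 58 (2009), 758–765.

[4] D. Costarelli, Interpolation by neural network operators activated by ramp functions, J. Math. Anal. Appl., 419 (2014), 574–582.

[5] D. Costarelli, Neural network operators: Constructive interpolation of multivariate functions, Neural Netw., 67 (2015), 28–36.

[6] S. Dekel and D. Leviatan, Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation, Found. Comput. Math., 4 (2004), 345–368.

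[7] R. M. Erdahl and S. S. Ryshkov, On lattice dicing, European J. Combin., 15 (1994), 459–481.

[8] I. Heller, On linear systems with integral valued solutions, Pacific J. Math., 7 (1957), 1351–1364.

[9] F. J. Li, Constructive function approximation by neural networks with optimized activation functions and fixed weights, Neural Comput. Appl., 31 (2019), 4613–4628.

[10] Y. Y. Qian and D. S. Yu, Rates of approximation by neural network interpolation operators, Appl. Math. Comput., 418 (2022), 126781.

[11] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and Its Applications, Univ. of North Carolina Press, 1969, 104–127.

[12] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[13] G. Strang and G. Fix, A Fourier analysis of the finite element variational method, in: Constructive Aspects of Functional Analysis, Edizioni Cremonese, Rome, 1973, 793–840.

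[14] G. S. Wang, D. S. Yu and P. Zhou, Neural network interpolation operators optimized by Lagrange polynomial, Neural Netw., 153 (2022), 179–191.

[15] D. S. Yu, Y. Y. Qian and F. J. Li, On approximation by neural networks with optimized activation functions and fixed weights, Anal. Theory Appl., 39 (2023), 93–104.
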